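# Dependence of the Smoothing Work on Element Shape and Color Order for Four-Color Over-Relaxation on Tetrahedral Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The four-color smoother is studied for the Laplace operator, discretized by linear finite elements on regularly refined tetrahedra. Within local Fourier analysis, we determine the number of smoothing steps from which on the two-grid factor stays below a given $\tau<3/4$. The result holds for every tetrahedron, up to constants depending only on $\tau$. It involves the inradius $r$ and two explicit lengths $R$ and $|d|$. Without over-relaxation the number is $(R/r)^2$. With the best fixed parameters in $(0,2)$, it is $R/r$ for sixteen of the 24 orders of the colors, but $R(r+|d|)/r^2$ for the other eight, which include the usual order. On a cap of height $\delta$, interchanging two colors lowers the work from order $\delta^{-3}$ to order $\delta^{-2}$. A corresponding gap is proved in the energy norm on a bounded tetrahedron with Dirichlet conditions.

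## 1. Introduction and terminology

The cost of geometric multigrid on a semi-structured mesh depends strongly on the shapes of the coarse elements. Each coarse tetrahedron is refined by Bey's rule [3], which yields a constant 15-point stencil in its interior. Gmeiner, Gradl, Gaspar and Rüde [8] developed a local Fourier analysis (LFA) for this stencil and for a four-color smoother, taking the colors in the order $0,1,2,3$. For each coarse element they searched numerically for the number of smoothing steps and for four relaxation parameters.

The order of the colors is a further parameter, and changing it does not affect the operation count. We ask whether it matters, and how many steps a given tetrahedron needs under each order.

Successive over-relaxation (SOR) reduces the Gauss–Seidel iteration count to its square root for consistently ordered matrices [17] and for Stieltjes matrices [10]. The 15-point stencil is in general of neither kind. For more general matrices, the role of the skew-symmetric part of the splitting is known from [7, 6, 9], and our analysis starts from this idea. Adams and Jordan [1] showed that certain multicolor orderings have the same asymptotic rate as the row-wise ordering. For the nine-point Laplacian, Adams, LeVeque and Young [2] found four-color orderings whose rates differ by constant factors. Random orderings are treated in [13].

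In the multigrid setting, Yavneh [15] analyzed red-black SOR smoothing for grid-aligned anisotropy, and four-color parameters have been obtained by learning [12]. Two-grid bounds for non-aligned anisotropy in two dimensions are given in [18]. For degenerate tetrahedra, LFA is used in [4] to select a vertex numbering for an ILU smoother. We know of no earlier two-sided estimate of the smoothing work that is uniform in the shape of the tetrahedron, or of an unbounded gap between two orders of the same four colors.

We call the four rotations of $(0,1,2,3)$ and their reversals *cyclic* orders. The other sixteen orders, such as $(0,2,1,3)$, are called *balanced*. Relaxation parameters always lie in $(0,2)$ and do not change from sweep to sweep. Under these conventions, balanced orders give the square-root gain in the two-grid LFA for every tetrahedron. Cyclic orders miss it by a factor of order $1+|d|/r$, whichever four parameters are used.

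Section 2 estimates the symbol and the coarse-grid correction. Section 3 analyzes the smoother. The main result and its consequences for degenerate elements are given in Section 4, and Section 5 treats a bounded region.

## 2. Local Fourier analysis

### 2.1 General definitions

Let $T$ have vertices $x_0=0,x_1,x_2,x_3$, volume $|T|>0$ and inradius $r$. Put $f_i=x_{i+1}-x_i$, with indices modulo 4, so that $\sum f_i=0$. Define

$$
R=\frac{|f_0||f_1||f_2||f_3|}{6|T|}\,\max_{k<l}\sin\angle(f_k,f_l),\qquad
d=-\frac{\sum_{k<l}|f_k\times f_l|^2\,(f_k+f_l)}{\sum_{k<l}|f_k\times f_l|^2}. \tag{1}
$$

The infinite grid $G$ consists of the points $k_1f_1+k_2f_2+k_3f_3$ with $k_i\in\mathbb Z$. Its elements have vertices $y$, $y+f_p$, $y+f_p+f_q$, $y+f_p+f_q+f_l$, with $y\in G$ and $p,q,l$ distinct. There are six elements per grid point, each with one edge along every $f_i$. Up to scaling, this is the mesh of Bey's refinement, whose interior edge joins the midpoints of $x_0x_2$ and $x_1x_3$. The color of a point is $k_1+k_2+k_3 \bmod 4$, so a step along any $f_i$ raises it by one.

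The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless a dependence on $\tau$ or $\tau'$ is announced.

Define vectors $v_i$ by $v_i\cdot f_j=\delta_{ij}-\frac14$. Then $\sum v_i=0$, and for every vector $y$ and index $j$,

$$
y=\sum_i (f_i\cdot y)\,(v_i-v_j). \tag{2}
$$

If $\{i,j,k,l\}=\{0,1,2,3\}$, then $w_{ij}:=|v_i-v_j|=|f_k\times f_l|/(6|T|)$.

The iterations are invariant under scaling of $T$. **In all lemmas and proofs we scale $T$ so that $\sum|v_i|^2=1$.** Then $\sum_jw_{ij}^2=4|v_i|^2+1$ and $\sum_{i<j}w_{ij}^2=4$. Since $1/r=\sum_i w_{i,i+1}$, we obtain

$$
r\asymp1,\qquad R=\max_{i\ne j} w_{ij}|f_i||f_j|,\qquad d=\sum_i|v_i|^2f_i .
$$

With $h=\max|f_i|$ we also have

$$
1\lesssim h\le R,\qquad |d|\lesssim R/h. \tag{3}
$$

The first two inequalities follow from $w_{ij}|f_j|\ge1$. For the third, choose $j$ with $|f_j|=h$ and write $d=\sum_i(|v_i|^2-|v_j|^2)f_i$. Each term has length at most $2w_{ij}|f_i|\le 2R/h$.

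At the vertex of an element where $f_p$ ends and $f_q$ begins, the barycentric coordinate has gradient $v_p-v_q$. Summation over the 24 elements at a point gives the diagonal stiffness entry $16|T|$. Let $A$ be the stiffness matrix divided by this number, and put $\|u\|_A^2=\langle Au,u\rangle$. Since each element has four vertices, $0\le A\le4$.

Denote the entries of $A$ in the directions $\pm f_i$ by $-\alpha_i$, and those in the directions $\pm(f_0+f_j)$, $j=1,2,3$, by $-\beta_j$. Summation over the six elements at an edge $f_i$ gives

$$
\alpha_i=\frac1{16}\sum_{p\ne q}(v_p-v_i)\cdot(v_q-v_i)=\frac{12|v_i|^2-1}{16}. \tag{4}
$$

Hence $\sum\alpha_i=\frac12$. The row sums vanish, so $\sum\beta_j=0$.

For $\xi\in\mathbb R^3$, let $\varphi_\xi$ be the finite element function with nodal values $e^{\mathrm i\xi\cdot x}$. Put $\theta_i=\xi\cdot f_i$, $z_i=e^{\mathrm i\theta_i}$ and $t_i=|z_i-1|$. The symbol of $A$ is

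$$
a(\xi)=1-2\sum_i\alpha_i\cos\theta_i-2\sum_j\beta_j\cos(\theta_0+\theta_j)=\frac1{16}\sum|\nabla\varphi_\xi|^2, \tag{5}
$$

where the last sum runs over the six element types. We also need the operator $B$ with symbol

$$
b(\xi)=2\sum_i\alpha_i\sin\theta_i .
$$

Let $\xi^*$ be the frequency with $\theta_1=\theta_2=\theta_3=\pi/2$, so that $\varphi_{\xi^*}=\mathrm i^c$ on color $c$. The four modes $\varphi_{\xi+\sigma\xi^*}$ and their aliases on the coarse grid $2G$ span a 16-dimensional space $\mathcal F(\xi)$, in which we take the modes to be orthonormal. This space is invariant under the four-color smoother and the coarse-grid correction [8, Section 3]. As usual, we exclude the discrete set of $\xi$ for which $\mathcal F(\xi)$ contains the constants, and call the other $\xi$ admissible.

We use linear interpolation and Galerkin coarsening, so the coarse-grid correction $K$ is an $A$-orthogonal projection. For a smoother $S$ and $\nu=\nu_1+\nu_2$ smoothing steps, the two-grid factor and the required number of steps are

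$$
\rho_\nu=\sup_\xi\rho\big(KS^\nu|_{\mathcal F(\xi)}\big),\qquad
n_\tau=\min\{n\ge1:\ \rho_\nu\le\tau\ \text{for all }\nu\ge n\}.
$$

### 2.2 Estimates of the symbol

Let $\Phi_\xi$ be the coarse-grid interpolant of $\varphi_\xi$, and put $J=\max_{i\ne j}w_{ij}t_it_j$. Since $\Phi_\xi(x)=\varphi_{2\xi}(x/2)$, we have $\|\Phi_\xi\|_A^2=a(2\xi)/4$.

**Lemma 1.** *For every $\xi$:*

- (a) *$J\lesssim\sqrt a$ and $J\lesssim Ra$.*
- (b) *$\|\varphi_\xi-\Phi_\xi\|_A\lesssim J$ and $a(2\xi)\lesssim a(\xi)$.*
- (c) *$a(\xi)+a(\xi+\xi^*)\gtrsim1$.*
- (d) *$|b|\lesssim(1+|d|)\sqrt a$ and $|b|\lesssim a^{1/4}$.*
- (e) *If $h|\xi|\le1$, then $\sqrt a\lesssim|\xi|+R|\xi|^2$ and $b=\frac32\,\xi\cdot d+O(\sqrt a)$.*

*Proof.* (a) By (5), $|\nabla\varphi_\xi|\le4\sqrt a$ on every element. Take two elements that differ by interchanging consecutive edges $f_i$ and $f_j$. By (2), their gradients differ by $(v_i-v_j)(z_i-1)(z_j-1)$ times a number of modulus one. Thus $J\le8\sqrt a$. Moreover $t_i\le4|f_i|\sqrt a$, which gives $J\le16Ra$.

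In parts (b), (d) and (e), let $j$ be an index with $t_j$ maximal.

(b) Put $g=\sum_i(z_i-1)(v_i-v_j)$. If the edge of an element along $f_i$ begins at $y$, then $f_i\cdot\nabla\varphi_\xi=\varphi_\xi(y)(z_i-1)$. On a coarse element, likewise, $f_i\cdot\nabla\Phi_\xi=\varphi_\xi(y)(z_i^2-1)/2$. Within a bounded number of grid steps from the origin, both expressions equal $(z_i-1)(1+O(t_j))$. There, (2) gives

$$
\nabla\varphi_\xi=g+O(J),\qquad \nabla\Phi_\xi=g+O(J). \tag{6}
$$

A translation in $2G$ multiplies both functions by the same number of modulus one. Hence $|\nabla(\varphi_\xi-\Phi_\xi)|\lesssim J$ everywhere. Together with (a), this proves both claims.

(c) Put $t_i'=|\mathrm iz_i-1|$ and $F=\sum_{i<j} w_{ij}(t_it_j+t_i't_j')$. The function $F$ is continuous on the compact set given by $\sum v_i=0$, $\sum|v_i|^2=1$, $|z_i|=1$ and $\prod z_i=1$. By (a), it suffices to show that $F$ has no zero there.

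If $F=0$, then $v_i$ is constant on $I=\{i:z_i\ne1\}$ and on $I'=\{i:z_i\ne-\mathrm i\}$. These sets cover all four indices, and the $v_i$ are not all equal. So $I$ and $I'$ are disjoint and nonempty. But then $\prod z_i=(-\mathrm i)^{|I|}\ne1$.

(d) Since $\sum\theta_i=0$,

$$
\sum_i\sin\theta_i=4\prod\sin\tfrac12(\theta_p+\theta_q),
$$

where the product runs over the three pairs $p,q\ne j$. The factor for $p,q$ has modulus at most $(t_p+t_q)/2\le t_j$. Hence $|\sum\sin\theta_i|\le2(t_p+t_q)t_j$ for each such pair. By (4), $|\alpha_j|\lesssim\sum_{p\ne q} w_{pj}w_{qj}$, so $|\alpha_j\sum\sin\theta_i|\lesssim J$. Therefore

$$
b=2\sum_i(\alpha_i-\alpha_j)\sin\theta_i+O(J). \tag{7}
$$

Here $\alpha_i-\alpha_j=\frac34(|v_i|^2-|v_j|^2)=\frac34(v_i-v_j)\cdot d$. The main term of (7) thus equals $\frac32\operatorname{Im}(g\cdot d)$. By (6) and (a), $|g|\lesssim\sqrt a$, which gives the first bound. The second follows from $|\alpha_i-\alpha_j|\lesssim w_{ij}$ and $w_{ij}t_i\lesssim(w_{ij}t_it_j)^{1/2}$.

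(e) Now $|\theta_i|\le1$, so $|z_i-1-\mathrm i\theta_i|\lesssim t_it_j$. By (2), $g=\mathrm i\xi+O(J)$, and $J\le R|\xi|^2$. The first claim follows from (5) and (6). Replacing $\sin\theta_i$ by $\theta_i$ in (7) causes an error $O(J)$, because $|\alpha_i-\alpha_j|\lesssim w_{ij}$. This gives the second claim. ∎

### 2.3 Coarse-grid correction

Let $\chi(\xi)=\|K\varphi_\xi\|_A^2/\|\varphi_\xi\|_A^2$ be the fraction of the energy of a mode that survives the coarse-grid correction.

**Lemma 2.**

- (a) *On every admissible $\mathcal F(\xi)$, $\|Ku\|\lesssim R\,\|Ku\|_A$.*
- (b) *For each $\tau'<3/4$ there is an admissible $\xi$ such that, with constants depending only on $\tau'$,*

$$
\chi(\xi)\ge\tau',\qquad|\xi|\asymp R^{-1},\qquad a(\xi)\lesssim R^{-2},\qquad|\xi\cdot d|\ge|\xi||d|/10 .
$$

*Proof.* (a) Lemma 1(a,b) gives $\|K\varphi_\xi\|_A\lesssim Ra(\xi)$. Summing over the sixteen modes gives $\|Ku\|_A\lesssim R\|Au\|$. For $y=Ku$ it follows that $\|y\|^2=\langle y,KA^{-1}y\rangle_A\lesssim R\|y\|_A\|y\|$.

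(b) The coefficient of $\varphi_\xi$ in $\Phi_\xi$ is $\frac1{16}\prod(1+z_i)=\prod\cos(\theta_i/2)$. The other coarse mode in $\mathcal F(\xi)$ is $A$-orthogonal to both functions. Hence

$$
1-\chi(\xi)=\frac{4a(\xi)}{a(2\xi)}\prod_{i=0}^3\cos^2\frac{\theta_i}2 . \tag{8}
$$

Choose $\eta$ with $1/(2R)\le|\eta|\le1/R$ such that $|\eta\cdot y|\ge|\eta||y|/10$ for $y=f_0,\dots,f_3,d$. Each of these five conditions excludes at most a tenth of all directions. We may also require that all $2^l\eta$ are admissible. Multiplying (8) along these frequencies gives

$$
\prod_{l=0}^{n-1}\big(1-\chi(2^l\eta)\big)=\frac{4^na(\eta)}{a(2^n\eta)}\prod_{i=0}^3\left(\frac{t_i(2^n\eta)}{2^nt_i(\eta)}\right)^2 .
$$

Each of the last four factors is at most one. Keep only those of the pair $i,j$ that attains $R$, and apply Lemma 1(a) at $2^n\eta$. The right side is then at most

$$
\frac{C\,4^{-n}a(\eta)}{\big(w_{ij}t_i(\eta)t_j(\eta)\big)^2}\le C'4^{-n}.
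$$

Here we used $a(\eta)\lesssim R^{-2}$ from Lemma 1(e), and $w_{ij}t_i(\eta)t_j(\eta)\gtrsim R|\eta|^2\gtrsim R^{-1}$.

Fix $n=n(\tau')$ with $C'4^{-n}\le(1-\tau')^n$. Then $\chi(\xi)\ge\tau'$ for some $\xi=2^l\eta$ with $l<n$. The bound on $a(\xi)$ follows from Lemma 1(b). ∎

The value $3/4$ is the familiar limit of coarse-grid correction for non-aligned anisotropy [16].

## 3. Four color pattern over-relaxation

### 3.1 Smoothing analysis

Write $A=I-L-L^*$, where $L$ contains the couplings of each point to the points relaxed before it. Let $\Omega$ be the diagonal matrix of relaxation parameters. One sweep is $S=I-M^{-1}A$ with $M=\Omega^{-1}-L$, that is,

$$
2M=(2\Omega^{-1}-I)+A+N,\qquad N=L^*-L. \tag{9}
$$

The four-color smoother has one parameter per color. For comparison we include the lexicographic ordering in $(k_1,k_2,k_3)$, which has a single parameter. For a common parameter $\omega$ we write $s=2/\omega-1>0$.

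With $q=(I-S)u$, equation (9) gives

$$
\|u\|_A^2-\|Su\|_A^2=\langle(2\Omega^{-1}-I)q,q\rangle, \tag{10}
$$

so $\|S\|_A\le1$.

We need two bounds on how far the smoother moves a function. For a common parameter, (10) shows that $q_l=(I-S)S^lu$ satisfies $s\sum_l\|q_l\|^2\le\|u\|_A^2$. Hence

$$
\|u-S^\nu u\|_A^2\le2\operatorname{Re}\sum_{l<\nu}\langle q_l,Au\rangle\le2\sqrt{\nu/s}\;\|u\|_A\|Au\|. \tag{11}
$$

For the four-color smoother with arbitrary parameters, each partial sweep is an $A$-contraction that moves $u$ by at most $2\|Au\|$ in the $A$-norm. Telescoping gives

$$
\|u-S^\nu u\|_A\le8\nu\|Au\|. \tag{12}
$$

The ordering enters (9) only through $N$. Put $\epsilon_c=1$ if color $c+1$ is relaxed after color $c$, and $\epsilon_c=-1$ otherwise. Let $\gamma=\frac14\sum_c\epsilon_c$. The four signs cannot all agree, and exactly three agree if and only if the order is cyclic. Thus $\gamma=\pm\frac12$ for cyclic orders and $\gamma=0$ for balanced orders. For the lexicographic ordering we set $\gamma=\frac12$.

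**Lemma 3.** *On $\ell^2(G)$ and on every $\mathcal F(\xi)$,*

$$
|\langle Nu,u\rangle-\mathrm i\gamma\langle Bu,u\rangle|\lesssim\|u\|\,\|u\|_A .
$$

*Proof.* For a four-color order, $N\varphi_\xi=n_c\varphi_\xi$ on color $c$, where

$$
n_c=\sum_i\alpha_i(\epsilon_cz_i-\epsilon_{c-1}\bar z_i)+2\epsilon_c'\sum_j\beta_j\cos(\theta_0+\theta_j).
$$

The sign $\epsilon'_c$ records whether color $c+2$ comes after color $c$, so $\epsilon'_{c+2}=-\epsilon'_c$.

Consider the $4\times4$ matrix of $N$ in the basis $\varphi_{\xi+\sigma\xi^*}$, and put $a_\sigma=a(\xi+\sigma\xi^*)$. Its column $0$ has the entries $N_{\sigma0}=\frac14\sum_cn_c\,\mathrm i^{-\sigma c}$. In particular,

$$
N_{00}=\mathrm i\gamma\, b(\xi),\qquad N_{20}=\frac{a_2-a_0}{8}\sum_c(-1)^c\epsilon_c .
$$

The entries $N_{10}$ and $N_{30}$ are bounded, while $a_0+a_1\gtrsim1$ and $a_0+a_3\gtrsim1$ by Lemma 1(c). The other columns are obtained by shifting $\xi$. Hence the diagonal is that of $\mathrm i\gamma B$, and every off-diagonal entry satisfies $|N_{\sigma\sigma'}|\lesssim\sqrt{a_\sigma}+\sqrt{a_{\sigma'}}$. The Cauchy–Schwarz inequality gives the claim on each four-dimensional block, and then on sums and integrals of blocks.

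In the lexicographic ordering, the later neighbors lie in the directions $f_1,f_2,f_3,-f_0$ and $-(f_0+f_j)$. The symbol of $N$ is

$$
2\mathrm i\Big(\sum_{i=1}^3\alpha_i\sin\theta_i-\alpha_0\sin\theta_0-\sum_j\beta_j\sin(\theta_0+\theta_j)\Big)=\frac{\mathrm i}2\,(b+a'),
$$

where $a'$ is the derivative of (5) along $(\theta_0,\dots,\theta_3)=(-3,1,1,1)$. Since $a\ge0$ and $|a''|\lesssim1$, we have $|a'|\lesssim\sqrt a$. ∎

The agreement of the cyclic and lexicographic cases is in line with [1].

### 3.2 Two-grid analysis

The operator $S$ is not normal, so bounds on its eigenvalues do not suffice. We use the squared resolvent and Parseval's identity, as in the proof of the Gearhart–Prüss theorem [14, 5].

**Lemma 4.** *On a finite-dimensional space, let $0<A\le4$, $N^*=-N$, $s>0$, $2M=sI+A+N$ and $S=I-M^{-1}A$. Let $K$ be an $A$-orthogonal projection. Suppose that $\Gamma,\Lambda\ge1$ and that, for all $u$,*

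$$
|\langle Nu,u\rangle|\le\Gamma\|u\|\|u\|_A,\qquad\|Ku\|\le\Lambda\|Ku\|_A .
$$

*Then $\|KS^\nu\|_A^2\lesssim\kappa/\nu$ for all $\nu\ge1$, where $\kappa=s\Lambda^2+\Gamma^2/s$.*

*Proof.* Note that $\kappa\ge2\Gamma\Lambda\ge2$. For $|\lambda|>1$, put $X(\lambda)=(\lambda-S)^{-1}$ and $e=|\lambda-1|$. Let $\|y\|_A=1$, $u=X(\lambda)y$ and $q=(I-S)u$. Then $Mq=Au$ and $(\lambda-1)u=y-q$. Eliminating $u$ and testing with $q$ gives

$$
s\|q\|^2+\langle Nq,q\rangle+\frac{\lambda+1}{\lambda-1}\|q\|_A^2=\frac{2\langle y,q\rangle_A}{\lambda-1}. \tag{13}
$$

The fraction on the left has positive real part, so

$$
s\|q\|^2\le2\|q\|_A/e. \tag{14}
$$

If $e\le1$, then $|\lambda+1|\ge1$, and (13) and (14) give

$$
\|q\|_A\le4+e\Gamma\|q\|\le4+(2e\kappa\|q\|_A)^{1/2}.
$$

Thus $\|q\|_A\le8+2e\kappa$. If $e>1$, then (14) and $A\le4$ give $\|q\|_A\le8/s\le8\kappa$. In both cases,

$$
\|X(\lambda)\|_A\lesssim e^{-1}+\kappa. \tag{15}
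$$

Now let $e\le1/\kappa$, so that $\|q\|_A\lesssim1$ and $\|q\|\lesssim(se)^{-1/2}$. Put $p=Ku$. The Hermitian form of $\mathrm iN$ is bounded in modulus by the form $\frac\Gamma2(\Lambda^{-1}\|\cdot\|^2+\Lambda\|\cdot\|_A^2)$. Together with $\|p\|\le\Lambda\|p\|_A$, this gives

$$
|\langle Nq,p\rangle|\le\Gamma(\|q\|+\Lambda\|q\|_A)\|p\|_A .
$$

Since $\|p\|_A^2=\langle Au,p\rangle=\langle Mq,p\rangle$, we obtain

$$
2\|p\|_A\le(s\Lambda+\Gamma)\|q\|+(1+\Gamma\Lambda)\|q\|_A\lesssim(\kappa/e)^{1/2}+\kappa .
$$

Therefore

$$
\|KX(\lambda)\|_A\lesssim(\kappa/e)^{1/2}\qquad\text{for }e\le1/\kappa. \tag{16}
$$

We may assume $\nu\ge\kappa$, since $\|KS^\nu\|_A\le1$. Cauchy's formula reads

$$
(\nu+1)KS^\nu=\frac1{2\pi\mathrm i}\oint_{|\lambda|=1+1/\nu}\lambda^{\nu+1}KX(\lambda)^2\,d\lambda .
$$

On the arc $e\le1/\kappa$, the integrand has norm $O(\kappa^{1/2}e^{-3/2})$ by (15) and (16). As $e\gtrsim\nu^{-1}+|\arg\lambda|$, this arc contributes $O((\kappa\nu)^{1/2})$.

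On the remaining arc, let $\lambda'$ have the argument of $\lambda$ and modulus $1+1/\kappa$. The resolvent identity gives $X(\lambda)^2=X(\lambda')YX(\lambda')$ with $Y=(I+(\lambda'-\lambda)X(\lambda))^2$. By (15), $\|Y\|_A\lesssim1$. Parseval's identity gives

$$
\int_0^{2\pi}\|X(\lambda')y\|_A^2\,d\arg\lambda'=2\pi\sum_{l\ge0}|\lambda'|^{-2l-2}\|S^ly\|_A^2\lesssim\kappa ,
$$

and the same holds for the $A$-adjoint. Testing with two unit vectors and applying the Cauchy–Schwarz inequality shows that this arc contributes $O(\kappa)$. Hence $\nu\|KS^\nu\|_A\lesssim(\kappa\nu)^{1/2}$. ∎

The next lemma turns a slowly moving mode into a lower bound for $n_\tau$.

**Lemma 5.** *For $0<\tau<\tau'<1$ there is $\varepsilon=\varepsilon(\tau,\tau')>0$ with the following property. If $\xi$ is admissible, $\chi(\xi)\ge\tau'$ and $\nu\ge n_\tau$, then $\|\varphi_\xi-S^\nu\varphi_\xi\|_A\ge\varepsilon\|\varphi_\xi\|_A$.*

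*Proof.* Suppose not. Write a sequence of counterexamples in $A$-orthonormal coordinates on $\mathbb C^{16}$, and pass to a subsequence along which $S^\nu$, $K$ and the normalized mode converge. The limits are a contraction $Z$, an orthogonal projection $K$ and a unit vector $\varphi$ with $Z\varphi=\varphi$ and $\|K\varphi\|^2\ge\tau'$. By continuity of the spectral radius, $\rho(KZ^l)\le\tau$ for all $l\ge1$.

A contraction is the orthogonal sum of a unitary matrix and a matrix of spectral radius less than one. So some sequence of powers of $Z$ tends to the orthogonal projection $\Pi$ onto the unitary part, and $\Pi\varphi=\varphi$. Then $\tau\ge\rho(K\Pi)=\|K\Pi\|^2\ge\tau'$, a contradiction. ∎

## 4. Fourier analysis results

### 4.1 Arbitrary tetrahedron

**Theorem 1.** *Let $0<\tau<3/4$. For every tetrahedron and every numbering of its vertices, the following hold with constants depending only on $\tau$. The infima are taken over fixed relaxation parameters in $(0,2)$.*

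- (a) *For $\omega=1$, with any order of the colors or the lexicographic ordering,*

$$
n_\tau\asymp(R/r)^2 .
$$

- (b) *For a balanced order,*

$$
\inf n_\tau\asymp R/r .
$$

- (c) *For a cyclic order or the lexicographic ordering,*

$$
\inf n_\tau\asymp\frac Rr\Big(1+\frac{|d|}r\Big).
$$

*The upper bounds hold for a single common parameter, namely $\omega=2R/(R+r)$ in (b) and $\omega=2R/(R+r+|d|)$ in (c).*

*Proof.* Recall that $r\asymp1$ after scaling. Constants may now depend on $\tau$.

**Upper bounds.** By Lemmas 1(d), 2(a) and 3, Lemma 4 applies on each $\mathcal F(\xi)$ with $\Lambda\asymp R$ and $\Gamma\asymp1+|\gamma||d|$. Since the spectral radius is bounded by the $A$-norm, $n_\tau\lesssim sR^2+\Gamma^2/s$. For $s=1$ this is $O(R^2)$, because $|d|\lesssim R$ by (3). The stated parameters have $s\asymp\Gamma/R$ and give $O(\Gamma R)$.

For the lower bounds, fix $\tau'=\frac12(\tau+\frac34)$ and take $\xi$ from Lemma 2(b). Write $\varphi=\varphi_\xi$ and $a=a(\xi)\lesssim R^{-2}$, so that $\|A\varphi\|=\sqrt a\,\|\varphi\|_A$. We may assume that $n_\tau$ is finite.

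**Lower bound in (a).** For a common parameter, Lemma 5 and (11) give

$$
n_\tau\gtrsim s/a\gtrsim sR^2. \tag{17}
$$

The case $s=1$ completes (a).

**The bound $n_\tau\gtrsim R$.** For all four-color orders this follows from Lemma 5 and (12). This completes (b).

For the lexicographic ordering, let $\eta\to2\xi^*$ through admissible frequencies, with $T$ fixed. The product of cosines in (8) vanishes to eighth order, while $a(2\eta)$ vanishes only to second order. So $\chi(\eta)\to1$. Also $a(\eta)\to2$, and the symbol of $N$ tends to zero. The symbol of $S$ therefore tends to $(s-2)/(s+2)$. Lemma 5 with $\nu=2n_\tau$ gives

$$
\varepsilon\le1-\Big(\frac{s-2}{s+2}\Big)^{2n_\tau}\le2n_\tau s .
$$

Together with (17), this yields $n_\tau\gtrsim R$.

**Lower bound in (c).** It remains to prove $n_\tau\gtrsim R|d|$ when $|d|$ exceeds a large constant. By (3), $h|\xi|\lesssim1/|d|$ is then small. Lemmas 1(e) and 3 give

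$$
|\langle N\varphi,\varphi\rangle|\ge\tfrac34|\xi\cdot d|-C\sqrt a\gtrsim|d|/R .
$$

Let $\mu=\langle M\varphi,\varphi\rangle$, and let $\bar s$ be the mean of the positive numbers $2/\omega_c-1$. The real and imaginary parts of (9) give $|\mu|\gtrsim\bar s+|d|/R$. Define

$$
u=\frac a\mu A^{-1}M\varphi,\qquad\text{so that}\qquad(I-S)u=\frac a\mu\,\varphi .
$$

For the lexicographic ordering, $u=\varphi$. For a cyclic order,

$$
u-\varphi=\frac a\mu\sum_{\sigma=1}^3\frac{\langle M\varphi,\varphi_{\xi+\sigma\xi^*}\rangle}{a(\xi+\sigma\xi^*)}\;\varphi_{\xi+\sigma\xi^*}.
$$

The numerators are $O(1+\bar s)$. Since the $\theta_i$ are small, the denominators are close to $a(\sigma\xi^*)$, which equals $1,2,1$ for $\sigma=1,2,3$. Using $|d|\lesssim R$, we find

$$
\frac{\|u-\varphi\|_A}{\|\varphi\|_A}\lesssim\sqrt a\;\frac{1+\bar s}{\bar s+|d|/R}\lesssim\frac1{|d|}.
$$

Because $S$ is an $A$-contraction,

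$$
\|\varphi-S^\nu\varphi\|_A\le2\|u-\varphi\|_A+\nu\|(I-S)u\|_A\lesssim\Big(\frac1{|d|}+\frac{\nu}{R|d|}\Big)\|\varphi\|_A .
$$

For large $|d|$, Lemma 5 with $\nu=n_\tau$ forces $n_\tau\gtrsim R|d|$. ∎

The theorem also holds with $\rho_\nu$ replaced by $\|KS^\nu\|_A^2$. This is the factor of the symmetric cycle with $\nu$ sweeps before the correction and $\nu$ reversed sweeps after it. The upper bounds are unchanged, and Lemma 5 is then immediate with $\varepsilon=\sqrt{\tau'}-\sqrt\tau$.

### 4.2 Degenerated tetrahedra

Table 1 evaluates (1) for representatives of the six classes considered in [8].

| Shape | $x_1,\ x_2,\ x_3$ | $R$ | $\lvert d\rvert$ | $\omega=1$ | Cyclic | Balanced |
|---|---|---|---|---|---|---|
| Wedge | $(\delta,0,0),(\delta,1,0),(\delta,1,1)$ | $1$ | $O(\delta)$ | $\delta^{-2}$ | $\delta^{-1}$ | $\delta^{-1}$ |
| Needle | $(\delta,0,0),(\delta,\delta,0),(\delta,\delta,1)$ | $1$ | $O(\delta)$ | $\delta^{-2}$ | $\delta^{-1}$ | $\delta^{-1}$ |
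| Spindle | $(\delta,0,0),(\delta,1,0),(\delta,1,\delta)$ | $1$ | $O(\delta)$ | $\delta^{-2}$ | $\delta^{-1}$ | $\delta^{-1}$ |
| Spade | $(1,0,0),(2,\delta,0),(1,0,1)$ | $\delta^{-1}$ | $1$ | $\delta^{-4}$ | $\delta^{-3}$ | $\delta^{-2}$ |
| Sliver I | $(1,0,0),(1,1,0),(0,1,\delta)$ | $\delta^{-1}$ | $O(\delta)$ | $\delta^{-4}$ | $\delta^{-2}$ | $\delta^{-2}$ |
| Sliver II | $(1,0,0),(0,1,0),(1,1,\delta)$ | $\delta^{-1}$ | $1$ | $\delta^{-4}$ | $\delta^{-3}$ | $\delta^{-2}$ |
| Cap | $(1,0,0),(\frac12,\frac{\sqrt3}2,0),(\frac12,\frac{\sqrt3}6,\delta)$ | $\delta^{-1}$ | $1$ | $\delta^{-4}$ | $\delta^{-3}$ | $\delta^{-2}$ |

*Table 1: Orders of magnitude as $\delta\to0$, with $x_0=0$. In every row $r\asymp\delta$. The last three columns give $n_\tau$, with optimized parameters in the last two.*

For the wedge, needle and spindle we have $R\asymp h$, and (3) gives $|d|\lesssim r$. All orders of the colors are then equivalent up to constants.

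For the spade, the second sliver and the cap, $|d|$ tends to $1$, $1$ and $2/5$, respectively. Interchanging colors 1 and 2 then saves a factor of order $1/\delta$. The two slivers are the same tetrahedron with different interior edges.

The length $R$ plays the part that circumradius-type quantities play in interpolation error estimates [11].

## 5. Results on a bounded structured region

In [8], extra sweeps are also applied inside one structured region while its boundary values are kept fixed. The order of the colors matters in this setting too.

Let $m=2^\ell\ge4$, and consider the interior grid points of $mT$ with homogeneous Dirichlet conditions. Up to scaling, this is $T$ after $\ell$ refinements. Let $n$ be the least number of sweeps with $\|S^n\|_A\le\frac12$.

**Theorem 2.** *The following hold with absolute constants, for fixed parameters in $(0,2)$.*

- (a) *For $\omega=1$, with any order of the colors or the lexicographic ordering, $n\asymp m^2$ for every $T$.*
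- (b) *For a balanced order, $\inf n\asymp m$ for every $T$. The upper bound holds for $\omega=2/(1+m^{-1})$.*
- (c) *For a cyclic order or the lexicographic ordering, $\omega=2/(1+m^{-1/2})$ gives $n\lesssim m^{3/2}$ for every $T$. For the cap of Table 1 with $\delta\le m^{-1/2}$, we have $n\gtrsim m^{3/2}$, even if every grid point has its own parameter.*

*Proof.* The matrices $A$ and $N$ are now principal submatrices of those on $G$. Lemma 3 therefore applies after extension by zero.

**Upper bounds.** With our scaling, the smallest height of $T$ is $O(1)$, so $mT$ lies in a slab of width $O(m)$. The element mass matrix gives $\int|u|^2\asymp|T|\,\|u\|^2$. The Poincaré inequality in the slab then yields $\|u\|\lesssim m\|u\|_A$.

We apply Lemma 4 with $K=I$ and $\Lambda\asymp m$. For balanced orders we can take $\Gamma\asymp1$. For the other orderings, the bound $|b|\lesssim a^{1/4}$ and Hölder's inequality give

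$$
|\langle Bu,u\rangle|\lesssim\|u\|^{3/2}\|u\|_A^{1/2}\lesssim m^{1/2}\|u\|\|u\|_A ,
$$

so we can take $\Gamma\asymp m^{1/2}$. The choices $s=1$, $s=m^{-1}$ and $s=m^{-1/2}$ give the three upper bounds.

**Lower bounds.** We may assume that $m$ is large. Fix a smooth nonzero function $\zeta$ of the lattice coordinates, supported in the interior of $T$. Put $\psi(x)=\zeta(x/m)e^{\mathrm i\xi\cdot x}$.

The first differences of $\zeta(\cdot/m)$ have norm $O(\|\psi\|/m)$. By Parseval's identity, the probability density $|\hat\psi|^2/\|\psi\|^2$ on the frequency torus has mean square distance $O(m^{-2})$ from $(\theta_1,\theta_2,\theta_3)$. The symbols $\sqrt a$ and $b$ are Lipschitz in these variables with absolute constants, the former because $a\ge0$ has bounded second derivatives. Hence

$$
\|\psi\|_A\lesssim\big(\sqrt{a(\xi)}+m^{-1}\big)\|\psi\|,\qquad\langle B\psi,\psi\rangle=\big(b(\xi)+O(m^{-1})\big)\|\psi\|^2. \tag{18}
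$$

Taking $\xi=0$ shows that the smallest eigenvalue of $A$ is $O(m^{-2})$. Inserting its eigenvector into (11) and (12) gives the lower bounds in (a) and (b).

For the cap, our scaling gives $h\asymp|d|\asymp\delta^{-1}$ and $R\asymp\delta^{-2}$. Take $\xi$ parallel to $d$ with $h|\xi|=m^{-1/2}$. Since $\delta\le m^{-1/2}$, Lemma 1(e) gives $\sqrt{a(\xi)}\lesssim m^{-1}$ and $|b(\xi)|\asymp m^{-1/2}$. By (18) and Lemma 3,

$$
\|\psi\|_A^2\lesssim m^{-2}\|\psi\|^2,\qquad|\langle N\psi,\psi\rangle|\gtrsim m^{-1/2}\|\psi\|^2 .
$$

Put $u=A^{-1}M\psi$, so that $(I-S)u=\psi$. For any diagonal $\Omega$ with entries in $(0,2)$, the imaginary part of (9) gives

$$
\|u\|_A\|\psi\|_A\ge|\langle M\psi,\psi\rangle|\ge\tfrac12|\langle N\psi,\psi\rangle|\gtrsim m^{3/2}\|\psi\|_A^2 .
$$

Thus $\|S^\nu u\|_A\ge\|u\|_A-\nu\|\psi\|_A\ge(1-C\nu m^{-3/2})\|u\|_A$, which proves (c). ∎

## 6. Conclusions

Within LFA, and for targets below $3/4$, the number of four-color smoothing steps needed on a tetrahedron is determined up to constants by $R/r$ and $|d|/r$. Optimizing four separate parameters gains at most a bounded factor over one explicit common parameter. Replacing the order $(0,1,2,3)$ by $(0,2,1,3)$ can gain an unbounded factor, and it never loses more than a bounded one. On a bounded region, the same change lowers the worst-case number of sweeps needed to halve the energy norm from order $m^{3/2}$ to order $m$.

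The constants have not been optimized, so the results do not identify the best order for a well-shaped element. The lower bounds for cyclic orders require fixed parameters: if the parameters vary between sweeps, values near zero allow a cyclic order to imitate a balanced one. Interfaces between structured regions have not been analyzed.

## References

1. L. M. Adams, H. F. Jordan, Is SOR color-blind?, SIAM J. Sci. Stat. Comput. 7 (1986) 490–506.
2. L. M. Adams, R. J. LeVeque, D. M. Young, Analysis of the SOR iteration for the 9-point Laplacian, SIAM J. Numer. Anal. 25 (1988) 1156–1180.
3. J. Bey, Tetrahedral grid refinement, Computing 55 (1995) 355–378.
4. D. Drzisga, A. Wagner, B. Wohlmuth, A matrix-free ILU realization based on surrogates, arXiv:2210.15280.
5. K.-J. Engel, R. Nagel, One-Parameter Semigroups for Linear Evolution Equations, Springer, 2000.
6. G. J. Fix, K. Larsen, On the convergence of SOR iterations for finite element approximations to elliptic boundary value problems, SIAM J. Numer. Anal. 8 (1971) 536–547.
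7. P. R. Garabedian, Estimation of the relaxation factor for small mesh size, Math. Tables Aids Comput. 10 (1956) 183–185.
8. B. Gmeiner, T. Gradl, F. Gaspar, U. Rüde, Optimization of the multigrid-convergence rate on semi-structured meshes by local Fourier analysis, arXiv:1410.7254.
9. W. Hackbusch, Iterative Solution of Large Sparse Systems of Equations, Springer, 1994.
10. W. Kahan, Gauss–Seidel Methods of Solving Large Systems of Linear Equations, Ph.D. thesis, University of Toronto, 1958.
11. K. Kobayashi, T. Tsuchiya, Error analysis of Lagrange interpolation on tetrahedrons, J. Approx. Theory 249 (2020) 105302.
12. D. Kuznichov, Learning relaxation for multigrid, arXiv:2207.11255.
13. P. Oswald, W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727.
14. J. Prüss, On the spectrum of $C_0$-semigroups, Trans. Amer. Math. Soc. 284 (1984) 847–857.
15. I. Yavneh, On red-black SOR smoothing in multigrid, SIAM J. Sci. Comput. 17 (1996) 180–192.
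16. I. Yavneh, Coarse-grid correction for nonelliptic and singular perturbation problems, SIAM J. Sci. Comput. 19 (1998) 1682–1699.
17. D. M. Young, Iterative methods for solving partial difference equations of elliptic type, Trans. Amer. Math. Soc. 76 (1954) 92–111.
18. G. Yu, J. Xu, L. Zikatanov, Analysis of two-level method for anisotropic diffusion equations on aligned and non-aligned grids, arXiv:1105.1173.
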